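# Agnostic Control with Unannounced Changes in the Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the control of a stochastic system, observed through a noisy sensor, whose drift changes by unknown amounts at unknown times. We minimize the worst-case multiplicative regret over a horizon $T$, against an opponent who sees each change as it happens. On short horizons, not knowing the times costs nothing: the Bayesian strategy that is optimal for a constant drift remains exactly optimal against any number of changes. On long horizons the answer is different. With $k\ll T^{1/4}$ changes of random sign, the optimal ratio exceeds one by an amount of order $(k\log(T/k^4)/T)^{1/3}$, compared with $O(\log T/T)$ for a constant drift. We find the sharp constant for one change in any dimension, and for all such $k$ when the cost and sensor matrices can be diagonalized together. Linear strategies, including all those arising from Gaussian priors, cannot beat order $T^{-1/4}$ even against one change.

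## 1. Introduction

A controller that is meant to survive a failure must learn the new dynamics while it continues to act. It must also notice that the failure has occurred. Models of learning on the fly usually omit this second task by starting the clock at the moment of failure. We ask how much that knowledge is worth.

Several lines of work treat parameters that change. Fiechtner and Blanchet (2026) optimize worst-case regret over affine policies when the state is observed exactly and the disturbance law drifts gradually. Goel and Hassibi (2021) optimize the competitive ratio against a controller that knows all future disturbances. Gafni et al. (2026) track a piecewise constant mean from direct samples. Baby and Wang (2020) track a piecewise polynomial signal with polylogarithmic cumulative error per change. Our controller needs the *slope* of the observed signal, and the changes are unbounded, so the rates are different.

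Three of our tools are classical. Supervising a filter with a likelihood ratio test goes back to Willsky and Jones (1976). The balance between detection delay and false alarms is developed by Lai (1998) and Yakir et al. (1999). Multiscale soft thresholding and its advantage over linear estimators come from Donoho and Johnstone (1998). The main new difficulty is to bound the loss sharply when several changes arrive before the first is detected.

This paper builds on Gurevich, Goswami, Fefferman and Rowley (2022), who extended the model of Fefferman et al. (2020) to several dimensions and noisy measurements. For a constant drift, they obtain optimal agnostic strategies from Gaussian priors. Later work in that program, such as Carruth et al. (2023), also keeps the unknown parameter constant. We keep their dynamics, sensor and cost, and let the drift change without warning.

Section 2 formulates the problem. Section 3 treats short horizons, Section 4 treats long horizons, and Section 5 concludes. The proofs are in the appendices.

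## 2. Problem Formulation

The state $q$ and the measurement $y$ take values in $\mathbb R^d$ and satisfy
$$dq=(a(t)+u(t))\,dt+dW,\qquad dy=q\,dt+dV,\qquad 0\le t\le T.$$
Here $q(0)\sim\mathcal N(0,\Sigma_0)$, $W$ and $V$ are independent. The Wiener processes $W,V$ have covariances $\Sigma_W,\Sigma_V\succ0$ per unit time. The cost is
$$J=\mathbb E\int_0^T(q^\top Qq+u^\top Ru)\,dt,\qquad Q,R\succ0 .$$
A controller knows its own past inputs. We therefore define a *strategy* as a progressively measurable functional of $y^0(t)=y(t)-\int_0^t\int_0^r u(r')\,dr'\,dr$.

A *scenario* $\theta$ consists of times $0\le\tau_1<\dots<\tau_k<T$ and vectors $b_j\in\mathbb R^d$, possibly zero. It produces the drift
$$a(t)=\sum_j\varepsilon_jb_j\mathbf 1\{t\ge\tau_j\},$$
where the $\varepsilon_j$ are independent fair signs, independent of the noise.

The signs ensure that nobody can profit by anticipating a change. For $k=1$ they are harmless: the strategies we construct are odd in $y^0$, so they have the same cost for either sign. For $k\ge2$ they are a real restriction on the drift.

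Throughout, $c,C>0$ depend only on $Q,R,\Sigma_W,\Sigma_V,\Sigma_0$.

### 2.1. Notions of Optimality

The opponent observes both $y$ and $a$ up to the present and plays optimally, at cost $J_o(\theta)$. The additive and multiplicative regrets of a strategy $\mathcal B$ are $\operatorname{AR}_{\mathcal B}=J_{\mathcal B}-J_o$ and $\operatorname{MR}_{\mathcal B}=J_{\mathcal B}/J_o$. We study
$$\rho_k(T)=\inf_{\mathcal B}\ \sup_{\theta\text{ with at most }k\text{ changes}}\operatorname{MR}_{\mathcal B}(\theta)-1,\qquad 1\le k\le\infty .$$
Here $k=\infty$ allows any finite number of changes. Two further quantities serve for comparison.

- $\rho_0(T)$ is the value for one change known to occur at time $0$. This is the problem of Gurevich et al. (2022).
- $\rho_{\rm lin}(T)$ is the value for one change at an unknown time when $\mathcal B$ must be *linear*, meaning affine in $y^0$. Every Gaussian prior on the drift path gives a linear Bayesian strategy.

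### 2.2. Regret Is an Estimation Error

Let $s$ denote the time remaining, and put $\Omega=(R^{-1/2}QR^{-1/2})^{1/2}$. The control Riccati equations have the solutions
$$S_{11}(s)=R^{1/2}\Omega\tanh(\Omega s)R^{1/2},\qquad S_{12}(s)=R^{1/2}(I-\operatorname{sech}\Omega s)R^{1/2},$$
$$X(s)=R^{1/2}(sI-\Omega^{-1}\tanh\Omega s)R^{1/2}.$$
Write $A=R^{-1/2}S_{11}$ and $L=R^{-1/2}S_{12}$. Both $L^\top L$ and $X$ increase with $s$, and
$$|A(s)|\le C\min(s,1),\qquad |L(s)b|\asymp\min(s,1)^2|b|,\qquad b^\top X(s)b\asymp\min(s^3,s)|b|^2. \tag{1}$$
Let $P_\infty\succ0$ solve $P_\infty\Sigma_V^{-1}P_\infty=\Sigma_W$, and define
$$c_0=\operatorname{tr}\big(QP_\infty+S_{11}(\infty)\Sigma_W\big),\qquad 
\kappa=\max_{s>0,\ b\ne0}\frac{|L(s)b|^2}{(b^\top X(s)b)^{2/3}\,(b^\top\Sigma_V^{-1}b)^{1/3}} .$$
The maximum exists by (1).

These constants do not depend on the coordinates. From now on we choose coordinates in which $\Sigma_V=I$. The Kalman filter that ignores the drift is
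$$dz=u\,dt+P\,d\tilde y,\qquad d\tilde y=dy-z\,dt,\qquad \dot P=\Sigma_W-P^2,$$
with $z(0)=0$ and $P(0)=\Sigma_0$. Let $\Phi(t,r)$ be the transition matrix of $\dot x=-Px$. Since $P\succeq0$ and $P\to P_\infty$, we have $|\Phi(t,r)|\le\min(1,Ce^{-c(t-r)})$. Set
$$m(t)=\int_0^t\Phi(t,r)a(r)\,dr,\qquad (\mathcal Lf)(t)=L(T-t)f(t)+A(T-t)\int_0^t\Phi(t,r)f(r)\,dr.$$
The next lemma is a standard completion of squares.

**Lemma 1.** *We have $d\tilde y=m\,dt+d\nu$, where $\nu$ is a standard Wiener process independent of the signs. The substitution $\delta=-R^{1/2}u-Az$ identifies strategies with processes adapted to $\tilde y$, and*
$$\operatorname{AR}(\theta)=\mathbb E\int_0^T|\delta-\mathcal La|^2dt,\qquad J_o(\theta)=Y+D,\qquad D=\sum_jb_j^\top X(T-\tau_j)b_j .$$
*The number $Y>0$ does not depend on $\theta$. It tends to $0$ as $T\to0$, and $Y/T\to c_0$ as $T\to\infty$.*

*Proof.* See Appendix A. ∎

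For a linear strategy, independence of the signs gives
$$\operatorname{AR}(\theta)=v+\sum_jb_j^\top B(\tau_j)b_j \tag{2}$$
for some $v\ge0$ and $B(\tau)\succeq0$. Suppose $\operatorname{AR}\le\rho J_o$ for every single change. Taking $b=0$ and $|b|\to\infty$ gives $v\le\rho Y$ and $B(\tau)\preceq\rho X(T-\tau)$. The bound then holds for any number of changes. Consequently
$$\rho_0\le\rho_1\le\rho_2\le\dots\le\rho_\infty\le\rho_{\rm lin}. \tag{3}$$

## 3. A Bayesian Strategy for Short Horizons

Let $\mathcal A_\Sigma$ be the Bayesian strategy for a constant drift with prior $\mathcal N(0,\Sigma)$. It makes no provision for a change after time $0$. On a short horizon it needs none.

**Theorem 2.** *There is $T_1>0$ with the following property. For each $T\le T_1$, some $\mathcal A_\Sigma$ with $\Sigma\succeq0$ satisfies $\operatorname{MR}(\theta)\le1+\rho_0(T)$ in every scenario. Thus all the quantities in (3) are equal for $T\le T_1$.*

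*Proof.* See Appendix B. ∎

The proof applies in particular to any constant-regret Gaussian strategy of the kind computed by Gurevich et al. (2022).

## 4. Agnostic Control on Long Horizons

For $1\le k\le T^{1/4}$, put
$$\Lambda=1+\log(T/k^4),\qquad \eta=(k\Lambda/T)^{1/3}.$$

### 4.1. The Order of the Multiplicative Regret

**Theorem 3.** *For all sufficiently large $T$, uniformly in $k$,*
$$\rho_0\le C\,\frac{\log T}{T},\qquad 
\rho_k\asymp\begin{cases}\eta,&1\le k\le T^{1/4},\\ T^{-1/4},&T^{1/4}\le k\le\infty,\end{cases}\qquad \rho_{\rm lin}\asymp T^{-1/4}.$$

*Proof.* The lower bounds are proved in Appendix C and the upper bounds in Appendix D. ∎

So linear strategies have the optimal order exactly when $k$ is at least of order $T^{1/4}$. The cube root is caused by the sensor noise. With exact measurements, the same construction gives $\rho_1=O(\log^3T/T)$; see the end of Appendix D.

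Our strategies take $\delta=\mathcal L\hat a$ for an estimate $\hat a$ of the current drift. Fix a smooth probability density $\varphi$ supported in $(0,1)$, and let $\varphi_h=h^{-1}\varphi(\cdot/h)$. The estimate with memory $h$ is
$$\hat a_h(t)=\int_0^t\varphi_h'(t-r)\,dy^0(r).$$

We combine these estimates across scales. Given $H\in[T^{-1},T^{-1/5}]$ and $s_1\ge1$, put
$$h_i=2^iH,\qquad i_*=\lceil\log_2(T/H)\rceil,\qquad g(t)=\max\Big(1,\frac{T-t}{s_1}\Big),\qquad i(t)=\lceil\log_4g(t)\rceil .$$
With $\operatorname{soft}_\lambda(x)=(1-\lambda/|x|)_+x$, define
$$\tilde a(t)=\hat a_{h_{i_*}}(t)+\sum_{i=i(t)}^{i_*-1}\operatorname{soft}_{\lambda_i(t)}\big(\hat a_{h_i}(t)-\hat a_{h_{i+1}}(t)\big). \tag{4}$$
The thresholds are $\lambda_i(t)=C_0(h_i^{-3/2}+h_i^{-1/2})(\Lambda+\log g(t))^{1/2}$, for a large constant $C_0$. The choice $H=\eta$, $s_1=1$ attains order $\eta$.

### 4.2. The Sharp Constant

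**Theorem 4.** *Suppose that $k=1$, or that the quadratic forms $Q$, $R$, $\Sigma_V^{-1}$ are diagonal in a common basis. If $T\to\infty$ with $k=o(T^{1/4})$, then*
$$\rho_k(T)=\Big(\frac{2\kappa}{3}+o(1)\Big)\left(\frac{k\log(T/k^4)}{c_0T}\right)^{1/3}.$$
*The lower bound holds without the diagonal hypothesis.*

*Proof.* The lower bound is proved in Appendix C and the upper bound in Appendix E. ∎

The diagonal hypothesis holds when $d=1$, and whenever two of the three forms are proportional. It does not restrict $\Sigma_W$.

For the scalar example of Gurevich et al., with $Q=R=\Sigma_W=1$ and $\Sigma_V=\sigma_V^2$, the theorem reads
$$\rho_k\sim\frac23\max_{s>0}\frac{(1-\operatorname{sech}s)^2}{(s-\tanh s)^{2/3}}\left(\frac{\sigma_V^2}{1+\sigma_V}\cdot\frac{k\log(T/k^4)}{T}\right)^{1/3}.$$
The leading factor is about $0.356$. The hardest scenarios have changes of size of order $\sqrt{T/k}$, about $2.3$ time units before the end.

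The strategy for Theorem 4 adds an alarm to (4). Fix a large integer $n$ and a small $\gamma>0$ with $1/\gamma$ an integer. Set
$$h=\eta/n,\qquad H=n\eta,\qquad s_1=n^2,\qquad \mathcal S=[T-n^2,\,T-n^{-2}].$$
For $t\in\mathcal S$, divide the window $I_t=[t-2n^6\eta,\,t]$ into cells of length $\gamma\eta$. Let $\mathcal V_t\subset L^2(I_t)$ be spanned by $(\varphi_H'-\varphi_h')(t-\cdot)$ and the functions that are affine on each cell.

Choose an orthonormal basis for the orthogonal complement of the affine functions in $\mathcal V_t$. Let $\Xi_t$ collect the integrals of this basis against $dy^0$. The *alarm is on* at $t\in\mathcal S$ if
$$|\Xi_t|^2>(1+1/n)\,2\Lambda/3 .$$
We use $\hat a=\hat a_h$ while the alarm is on, and $\hat a=\tilde a$ at all other times.

## 5. Conclusions

Knowing when the drift changes has no minimax value on short horizons. On long horizons, withholding the time of a single change raises the excess ratio from $O(\log T/T)$ to order $(\log T/T)^{1/3}$. Gaussian priors cannot reach this rate, because a linear strategy fares as badly against one change as against arbitrarily many.

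We have not determined the largest possible $T_1$, the sharp constant for $k\gtrsim T^{1/4}$, or whether the diagonal hypothesis is needed for $k\ge2$.

## Appendix A. Proof of Lemma 1

The process $z-\int u$ is the same filter applied to $y^0$ with zero control. Hence $\tilde y$ is a causal, causally invertible, linear function of $y^0$. Given $\delta$, we recover $u$ by solving the linear equation for $z$.

The difference $e=q-z-m$ satisfies $de=-Pe\,dt+dW-P\,dV$ with $e(0)=q(0)$. It is therefore the Kalman–Bucy error of the drift-free system. It follows that $d\nu=e\,dt+dV$ defines a standard Wiener process. Moreover $e(t)\sim\mathcal N(0,P(t))$ is independent of the signs and of $\nu|_{[0,t]}$.

The process $\hat q=z+m$ satisfies $d\hat q=(a+u)\,dt+P\,d\nu$. Apply Itô's formula to
$$\hat q^\top S_{11}\hat q+2\hat q^\top S_{12}a+a^\top Xa,$$
with the matrices evaluated at $T-t$. They satisfy
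$$S_{11}'=Q-A^\top A,\qquad S_{12}'=S_{11}-A^\top L,\qquad X'=S_{12}+S_{12}^\top-L^\top L .$$
The jump at $\tau_j$ has mean $b_j^\top X(T-\tau_j)b_j$, because $\varepsilon_j$ is independent of the past. For any square-integrable control adapted to $(y^0,a)$, we obtain
$$J=Y+D+\mathbb E\int_0^T|R^{1/2}u+A\hat q+La|^2dt,\qquad Y=\int_0^T\operatorname{tr}\big(QP+S_{11}(T-t)P^2\big)dt.$$
The squared term equals $|\delta-\mathcal La|^2$, and the opponent can make it vanish. The limits of $Y$ follow from its formula. ∎

## Appendix B. Proof of Theorem 2

A change $b$ at time $\tau$ contributes $G(t,\tau)b$ to $m(t)$ and $\Psi(t,\tau)b$ to $\mathcal La(t)$, where
$$G(t,\tau)=\int_\tau^t\Phi(t,r)\,dr,\qquad \Psi(t,\tau)=A(T-t)G(t,\tau)+L(T-t).$$
Write $G_t$ and $\Psi_t$ when $\tau=0$, and let $F_t=\int_0^tG_r^\top G_r\,dr$. Under the prior $\mathcal N(0,\Sigma)$, the posterior covariance is
$$\Gamma_t=\Sigma^{1/2}(I+\Sigma^{1/2}F_t\Sigma^{1/2})^{-1}\Sigma^{1/2}.$$
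By Lemma 1, $\mathcal A_\Sigma$ is given by $\delta(t)=\Psi_t\Gamma_t\int_0^tG_r^\top d\tilde y$. It satisfies (2) with some $v_\Sigma$ and with
$$B_\Sigma(\tau)=\int_\tau^TE^\top E\,dt,\qquad E(t,\tau)=\Psi(t,\tau)-\Psi_t\Gamma_t\int_\tau^tG_r^\top G(r,\tau)\,dr. \tag{5}$$
Its average regret under the prior is
$$\mathcal R(\Sigma)=\int_0^T\operatorname{tr}(\Psi_t\Gamma_t\Psi_t^\top)\,dt=v_\Sigma+\operatorname{tr}(B_\Sigma(0)\Sigma).$$

**Choice of the prior.** We have $\Gamma_t\preceq\Sigma$, and $\Gamma_t\preceq F_t^{-1}$ for $t>0$. Dominated convergence gives $\mathcal R(\Sigma)=o(|\Sigma|)$ at infinity. Thus
$$\beta(\Sigma)=\frac{\mathcal R(\Sigma)}{Y+\operatorname{tr}(X(T)\Sigma)}$$
attains its maximum $\beta^*$. Fix any maximizer $\Sigma$. Averaging over this prior shows that $\rho_0\ge\beta^*$, as in Theorem 1 of Gurevich et al. (2022).

For any $\Sigma'\succeq0$, Bayesian optimality gives $\mathcal R(\Sigma)\le v_{\Sigma'}+\operatorname{tr}(B_{\Sigma'}(0)\Sigma)$. Hence
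$$\operatorname{tr}\big(B_{\Sigma'}(0)(\Sigma'-\Sigma)\big)\le\mathcal R(\Sigma')-\mathcal R(\Sigma)\le\beta^*\operatorname{tr}\big(X(T)(\Sigma'-\Sigma)\big).$$
Taking $\Sigma'=\Sigma+\alpha bb^\top$ and $\alpha\downarrow0$ gives $B_\Sigma(0)\preceq\beta^*X(T)$. Taking $\Sigma'=(1-\alpha)\Sigma$ gives $\operatorname{tr}(B_\Sigma(0)\Sigma)\ge\beta^*\operatorname{tr}(X(T)\Sigma)$, and so $v_\Sigma\le\beta^*Y$. Therefore $\rho_0=\beta^*$. By (2), it remains to prove that $B_\Sigma(\tau)\preceq\rho_0X(T-\tau)$ for $\tau>0$.

**The prior is narrow.** Put $\Theta=QR^{-1}Q$ and $\tilde\Sigma=T^3\Sigma$. As $T\to0$,
$$G(t,\tau)=(t-\tau)(I+O(T)),\qquad \Psi(t,\tau)=\tfrac12\big[(T-\tau)^2-(t-\tau)^2\big]R^{-1/2}Q\,(I+O(T)).$$
Also $X(s)=s^3Q/3+O(s^5)$. Uniformly over all priors, then,
$$\frac{\beta(\Sigma)}{T^2}=(1+O(T))\,\frac{\int_0^1\frac14(1-x^2)^2\operatorname{tr}\big[\Theta\tilde\Sigma(I+x^3\tilde\Sigma/3)^{-1}\big]dx}{Y+\operatorname{tr}(Q\tilde\Sigma)/3}.$$

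Let $\omega=\max_b b^\top\Theta b/b^\top Qb$. Testing with a fixed, arbitrarily small, rank-one $\tilde\Sigma$ in a maximizing direction gives $\liminf T^{-2}\rho_0\ge2\omega/5$.

Suppose instead that $|\tilde\Sigma|\ge\alpha>0$. The matrix $\tilde\Sigma-\tilde\Sigma(I+x^3\tilde\Sigma/3)^{-1}$ is positive semidefinite with norm at least $|\tilde\Sigma|\alpha x^3/(3+\alpha)$. The fraction above is then at most $(1-c_\alpha)2\omega/5$, with $c_\alpha>0$. So maximizers satisfy $\tilde\Sigma\to0$, and $\Gamma_t=o(T^{-3})$ uniformly in $t$.

**Later changes are easier.** Write $t=Tx$ and $\tau=Tx_0$. We use $\partial_\tau G=-\Phi=-I+O(T)$. The second term of $E$ in (5) is $o(T^2)$, and so is its $x_0$-derivative. Hence
$$T^{-2}E\to\tfrac12\big[(1-x_0)^2-(x-x_0)^2\big]R^{-1/2}Q$$
uniformly, together with its $x_0$-derivative. For every $x_1<1$, it follows that
$$T^{-2}\,\frac{b^\top B_\Sigma(Tx_0)b}{b^\top X(T-Tx_0)b}\ \longrightarrow\ \frac25(1-x_0)^2\,\frac{b^\top\Theta b}{b^\top Qb} \tag{6}$$
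in $C^1[0,x_1]$, uniformly over unit vectors $b$.

Formula (5) also gives $|E(t,\tau)|\le C(T-\tau)^2$. So the left side of (6) is at most $C(1-x_0)^2$ on all of $[0,1)$. Fix $x_1$ with $C(1-x_1)^2<\omega/5$.

For small $T$, the left side of (6) is then below $T^{-2}\rho_0$ on $[x_1,1)$. On $[0,x_1]$ it is decreasing by (6), and its value at $0$ is at most $T^{-2}\rho_0$. ∎

## Appendix C. Proof of the Lower Bounds in Theorems 3 and 4

Let $k\le T^{1/4}$. The definitions give $\eta\le CT^{-1/4}$ and
$$k\eta=(\Lambda e^{1-\Lambda})^{1/3}\le1,\qquad k\Lambda\eta^{-2}=\eta T,\qquad \eta^{-3}e^{-\Lambda/3}\le\eta T\Lambda^{-4/3}. \tag{7}$$

Fix $0<\alpha<s$, a vector $b$, and an integer $N\ge2$. Divide $[T-s,T-s+\alpha]$ into $k$ blocks, each made of $N$ slots of length $h=\alpha/(kN)$. Independently in each block, choose a slot uniformly and place a change $b$ at its left endpoint. It suffices to bound the average regret divided by the average of $J_o$.

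Fix a time $t$ in slot $i<N$ of some block, and let $\tau$ be the left endpoint of the slot. Condition on the times and signs in earlier blocks, and subtract their contributions from $\tilde y$, $\delta$ and $\mathcal La$. We keep only the following cases.

- With probability $(N-i)/N$, the change in this block has not yet occurred. Then $\tilde y$ is a Wiener process on $[0,t]$ and the target is $0$.
- With probability $1/(2N)$ for each sign, the change occurs at $\tau$. Then the target is $\pm\psi$, where $\psi=\Psi(t,\tau)b$.

Let $Z_\pm$ be the likelihood ratio on $[0,t]$ of the second case to the first. Under the corresponding law $\mathbb P_\pm$, the Cameron–Martin formula gives
$$\log Z_\pm\sim\mathcal N(K,2K),\qquad K=\tfrac12\int_\tau^t|G(r,\tau)b|^2dr\le|b|^2h^3/6 .$$
Since $|\delta-\psi|^2+x|\delta|^2\ge|\psi|^2x/(1+x)$, the mean squared error at time $t$ is at least
$$\frac1{2N}\sum_\pm\mathbb E_\pm\Big[|\delta\mp\psi|^2+\frac{N-i}{Z_\pm}|\delta|^2\Big]\ \ge\ \frac{|\psi|^2}{N}\,\mathbb E_+\Big[\frac1{1+Z_+/(N-i)}\Big]. \tag{8}$$

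**Theorem 3.** Take $s=1$, $\alpha=1/2$, $|b|^2=T/k$ and $N=\lceil2/(k\eta)\rceil$. Then $\eta/6\le h\le\eta/4$. By (7), $\log N\ge\Lambda/6\ge K$.

Thus $Z_+\le N$ with probability at least $1/2$. For $i\le N/2$, the last expectation in (8) is therefore at least $1/6$. Also $|\psi|\ge c|b|$ for large $T$. Integrating (8) gives average regret at least $ckh|b|^2\ge c\eta T$, while $J_o\le CT$. Hence $\rho_k\ge c\eta$.

The remaining lower bounds follow from (3), using $k=\lfloor T^{1/4}\rfloor$.

**Theorem 4.** Now $\Lambda\to\infty$. Choose $s$ and the direction of $b$ to attain $\kappa$. Choose its length so that $k\,b^\top X(s)b=2c_0T$. Then $J_o\le(3+o(1))c_0T$.

For small fixed $\alpha$, define $h_*$ by $|b|^2h_*^3=2(1-\alpha)\Lambda$, and take $N=\lceil\alpha/(kh_*)\rceil$. Since $h_*\asymp\eta$, (7) gives $\log N\sim\Lambda/3$ and $h\sim h_*$. On the other hand, $K\le(1-\alpha)\Lambda/3$.

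The last expectation in (8) therefore tends to $1$, uniformly for $i\le(1-\alpha)N$. Moreover $|\psi|\ge(1-C\alpha-o(1))|L(s)b|$. We conclude that
$$\rho_k\ge(1-C\alpha-o(1))\frac{k|L(s)b|^2(2\Lambda/|b|^2)^{1/3}}{3c_0T}=(1-C\alpha-o(1))\frac{2\kappa\eta}{3c_0^{1/3}}.$$
Letting $\alpha\downarrow0$ completes the proof. ∎

## Appendix D. Proof of the Upper Bounds in Theorem 3

**Constant drift.** Use $\mathcal A_\Sigma$ with $\Sigma=I$. Since $G_t\to P_\infty^{-1}$, we have $|\Gamma_t|\le C/(1+t)$. The matrix $\Psi_t$ is bounded, and $E(t,0)=\Psi_t\Gamma_t$. Hence $|B_I(0)|\le C$ and $v_I\le\mathcal R(I)\le C\log T$. This gives the bound on $\rho_0$.

**Preliminaries.** Write $\|f\|^2=\mathbb E\int_0^T|f|^2dt$. Let $\|f\|_w=\|wf\|$, where $w(t)=\min(1,T-t)^2$. Then
$$\|\mathcal Lf\|\le C\|f\|_w. \tag{9}$$
For the term $Lf$, this follows from (1). For the integral term, split $f$ at $T-1$. Young's inequality handles the earlier part. The later part, written in terms of the time remaining, contributes at most
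$$Cs\int_s^1|f|\,ds'\le C\int_s^1|wf|\,\frac{ds'}{s'},$$
and Hardy's inequality applies.

Extend $a$ and $p(t)=\int_0^ta$ by zero to negative times. Integration by parts gives $\hat a_h=a_h+\xi_h$, where $a_h=\varphi_h*a=\varphi_h'*p$ and
$$\xi_h(t)=\int_0^t\varphi_h'(t-r)\,dV(r)+\varphi_h(t)q(0)+\int_0^t\varphi_h(t-r)\,dW(r).$$
This noise is centered Gaussian. Using independence of the signs for the second bound below, we have
$$\mathbb E|\xi_h(t)|^2\le C(h^{-3}+h^{-1}),\qquad \mathbb E|a_h(t)-a(t)|^2\le\sum_j|b_j|^2\mathbf 1\{0\le t-\tau_j\le h\}. \tag{10}$$

Put $\bar a(t)=a_{h_{i(t)}}(t)$. Both $w$ and $g$ are nonincreasing, so (10) and (1) give
$$\|\bar a-a\|_w^2\le2H\sum_j|b_j|^2w(\tau_j)^2g(\tau_j)^{1/2}\le CHD. \tag{11}$$

**Linear strategies.** Use $\hat a(t)=\hat a_{h_{i(t)}}(t)$ with $H=T^{-1/4}$ and $s_1=1$. Its noise has squared norm at most
$$C\int_0^T(H^{-3}g^{-3/2}+H^{-1}g^{-1/2})\,dt\le CT^{3/4}.$$
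By (9) and (11), $\operatorname{AR}\le CT^{-1/4}(T+D)$. Hence $\rho_\infty\le\rho_{\rm lin}\le CT^{-1/4}$.

**The estimator (4).** We claim that
$$\|\tilde a-\bar a\|^2\le C\big(k\Lambda H^{-2}+s_1H^{-3}e^{-\Lambda}\big). \tag{12}$$
Let $d_i=a_{h_i}-a_{h_{i+1}}$ and $\zeta_i=\xi_{h_i}-\xi_{h_{i+1}}$. Then
$$\tilde a-\bar a=\xi_{h_{i_*}}+\sum_{i=i(t)}^{i_*-1}\big[\operatorname{soft}_{\lambda_i}(d_i+\zeta_i)-d_i\big].$$
We have $\|\xi_{h_{i_*}}\|\le C$. Each bracket has length at most $2\lambda_i\mathbf 1\{d_i\ne0\}+(|\zeta_i|-\lambda_i)_+$.

The function $d_i$ vanishes off a set of measure $2kh_i$, and $g(t)\le4^i$ whenever $i\ge i(t)$. The norms of the first terms therefore sum to at most
$$C\sqrt k\sum_{i<i_*}(h_i^{-1}+1)(\Lambda+i)^{1/2}\le C\sqrt k\,\big(\sqrt\Lambda/H+\log^{3/2}T\big)\le C\sqrt{k\Lambda}/H .$$

For large $C_0$, Gaussian tail bounds give
$$\mathbb E(|\zeta_i|-\lambda_i)_+^2\le C(h_i^{-3}+h_i^{-1})e^{-\Lambda}g^{-2}.$$
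Since $\int g^{-2}\le2s_1$, the norms of the second terms sum to at most $C(s_1H^{-3}e^{-\Lambda})^{1/2}$. This proves (12).

With $H=\eta$ and $s_1=1$, the bounds (7), (9), (11) and (12) give $\operatorname{AR}\le C\eta(T+D)$. ∎

*Remark.* If $q$ is measured exactly, then $\operatorname{AR}=\|L(\hat a-a)\|^2$, and $\varphi_h*(dq-u\,dt)$ has noise variance $O(h^{-1})$. Delete $h_i^{-3/2}$ from the thresholds, and take $H=1/T$, $s_1=1$, $\Lambda=\log T$. The same argument gives $\operatorname{AR}\le C(k\log^3T+D/T)$.

## Appendix E. Proof of the Upper Bound in Theorem 4

We use the strategy of Section 4.2. First fix $n$, then $\gamma$, and then let $T\to\infty$. In this limit $\Lambda\to\infty$ and $k\eta\to0$. Constants $C$ do not depend on $n$ or $\gamma$ unless subscripted. All estimates are uniform in $\theta$.

Call a squared norm *negligible* if it is at most $(C/n+o(1))\,\eta(T+D)$. Set
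$$\rho=\frac{2\kappa\eta}{3c_0^{1/3}},\qquad \mu=\frac{2\kappa^{3/2}}{3\rho}\asymp\eta^{-1},\qquad\text{so that}\qquad k\mu^2\cdot\frac{2\Lambda}3=\rho c_0T. \tag{13}$$

### E.1. Removing the noise

Let $\Delta=a_H-a_h$. It vanishes off a deterministic set of measure at most $kH$. Call $t\in\mathcal S$ *calm* if the squared $L^2(I_t)$ distance from $p$ to the affine functions is at most
$$\mathcal E=(1+3/n)\,2\Lambda/3 .$$
Let $\Delta_0$ equal $\Delta$ at calm times when the alarm is off, and zero at all other times. We show that $\|\hat a-a-\Delta_0\|_w^2$ is negligible.

The error is
$$\hat a-a=\begin{cases}(\tilde a-\bar a)+(\bar a-a)&\text{outside }\mathcal S,\\ (a_h-a)+\xi_h&\text{in }\mathcal S\text{ with the alarm on},\\ (\tilde a-\bar a)+(a_h-a)+\Delta&\text{in }\mathcal S\text{ with the alarm off}.\end{cases}$$
The term $\tilde a-\bar a$ is negligible by (12) and (7). The term $a_h-a$ is negligible by (10).

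Outside $\mathcal S$, the term $\bar a-a$ involves only changes with $T-\tau_j>n^2$ or $T-\tau_j\le2n^{-2}$. For these changes, (1) gives
$$|b_j|^2w(\tau_j)^2g(\tau_j)^{1/2}\le Cn^{-2}\,b_j^\top X(T-\tau_j)b_j .$$
So this term is negligible, by the argument for (11).

For the remaining terms, write $\Xi_t=\pi_t+\zeta_t$, where $\pi_t$ collects the coefficients of $p$. The noise $\zeta_t$ is a centered Gaussian vector of fixed dimension with covariance $I+o(1)$. Indeed, $q(0)$ drops out and $W$ contributes $O_n(\eta^2)$.

*The term $\xi_h$ with the alarm on.* The times whose window contains a change have measure at most $2kn^6\eta$. They contribute at most $C_nk\eta^{-2}=o(\eta T)$.

At other times $\pi_t=0$, so the alarm has probability at most $C_{n,\gamma}e^{-(1+1/(2n))\Lambda/3}$. By Hölder's inequality and (7), these times contribute at most $C_{n,\gamma}\eta^{-3}e^{-\Lambda/3}=o(\eta T)$.

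*The term $\Delta$ with the alarm off at a time that is not calm.* The kernel defining $\Delta(t)$ lies in $\mathcal V_t$ and is orthogonal to affine functions. With the alarm off, therefore,
$$|\Delta(t)|^2\le Ch^{-3}|\pi_t|^2\le Ch^{-3}(\Lambda+|\zeta_t|^2).$$
The event $|\zeta_t|>\Lambda^{1/4}$ contributes at most $kHh^{-3}o(\Lambda)=o(\eta T)$.

Off this event, $|\pi_t|^2\le(1+2/n)2\Lambda/3$ for large $T$. Let $r_t$ be the distance from $p$ to $\mathcal V_t$. The squared distance from $p$ to the affine functions is $|\pi_t|^2+r_t^2$. Since $t$ is not calm, $r_t^2>2\Lambda/(3n)$.

Linear interpolation on the cells and independence of the signs give
$$\mathbb E\,r_t^2\le(\gamma\eta)^3\sum_{\tau_j\in I_t}|b_j|^2 .$$
By Markov's inequality, the remaining contribution is at most
$$Cnh^{-3}\int_{\mathcal S}w^2\,\mathbb E\,r_t^2\,dt\le C_n\gamma^3\eta D.$$
We choose $\gamma$ so that $C_n\gamma^3\le1/n$. This proves that $\|\hat a-a-\Delta_0\|_w^2$ is negligible.

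Finally, by Young's and Cauchy's inequalities, the integral term in $\mathcal L\Delta_0$ has norm at most
$$C\sqrt{kH}\,\|\Delta_0\|\le C_n\sqrt{k\eta}\,\|L\Delta_0\|=o(1)\|L\Delta_0\|.$$
In view of (9), it now suffices to prove
$$\mathbb E\int_{\mathcal S}|L\Delta|^2\mathbf 1\{t\text{ is calm}\}\,dt\le(1+Cn^{-1/4}+o(1))\,\rho\,(c_0T+D). \tag{14}$$
Only the signs are random in (14).

### E.2. Grouping the changes

Split the changes into maximal chains in which consecutive times differ by at most $H$. Split each chain into consecutive groups of $n^3$ changes, the last possibly smaller.

The interval of a group starts at its first change $t_0$. It ends at the earlier of the start of the next group and $H$ after the group's last change. These intervals have disjoint interiors, have length at most $n^4\eta$, and cover the support of $\Delta$. We consider only those that meet $\mathcal S$.

For such a group, let $\bar p$ be the least-squares affine fit to $p$ on $I^-=[t_0-n^6\eta,\,t_0]$. Put $f=p-\bar p$.

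Suppose that a time $t$ in the group's interval is calm, and let $\bar p_t$ be the best affine fit on $I_t$. Since $I_t\supset I^-\cup[t_0,t]$, we have
$$\int_{I^-}|f|^2\le\mathcal E. \tag{15}$$
The affine function $\bar p-\bar p_t$ has norm at most $2\sqrt{\mathcal E}$ on $I^-$. Its norm on $[t_0,t]$ is therefore at most $C\sqrt{\mathcal E}/n$. Hence
$$\int_{t_0}^t|f|^2\le\mathcal E':=(1+C/n)\,2\Lambda/3. \tag{16}$$

The event (15) and the function $\bar p$ depend only on signs preceding the group. Condition on these signs. We may assume (15), since otherwise the interval contains no calm time.

Let $\sigma$ be the last time in the interval at which (16) holds. All its calm times lie in $[t_0,\sigma]$. The event $\{\sigma\ge\tau_j\}$ depends only on the signs preceding $\varepsilon_j$.

At most $k/n^3$ groups are not first in their chain. For each of them, $\Delta=(\varphi_H'-\varphi_h')*f$, so Young's inequality gives $\int_{t_0}^\sigma|\Delta|^2\le Ch^{-2}\Lambda$. Their total is at most $C\eta T/n$, which is negligible.

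For a group that is first in its chain, write
$$\Delta=\varphi_H'*f-(a_h-a)-f'.$$
The first term has squared norm at most $CH^{-2}\Lambda$ on $[t_0,\sigma]$. So the first two terms are negligible after summing over groups.

For the third term, let $M=L^\top L$ and $X$ be evaluated at $T-t_0$. By monotonicity, $|L(T-t)f'|^2\le f'^\top Mf'$. We claim that such a group, with $k'$ changes, satisfies
$$\mathbb E\int_{t_0}^\sigma f'^\top Mf'\,dt\le(1+Cn^{-1/4})\Big(k'\mu^2\mathcal E'+\rho\sum_{j\in\text{group}}b_j^\top Xb_j\Big). \tag{17}$$

The intervals have length $o(1)$ and meet $\mathcal S$, so $X\preceq(1+o(1))X(T-\tau_j)$ within a group. Summing (17) and using (13) then gives (14).

### E.3. Proof of (17)

The group is first in its chain, so $f$ is affine on $[t_0-H,t_0]$. By (15),
$$|f(t_0)|^2\le C\Lambda/H,\qquad |f'(t_0-)|^2\le C\Lambda/H^3. \tag{18}$$
Since $\mu^2\mathcal E'\asymp\Lambda\eta^{-2}$, errors of size $C\Lambda\eta^{-2}/n$ are allowed in (17).

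**One change.** Let the change be $b$, and put $\ell=\sigma-t_0\le H$. The function $f$ is affine on $[t_0,\sigma]$, so $|f'|^2\ell^3/12\le\mathcal E'$. If $\ell\ge\sqrt n\,\eta$, the integral is at most $C\Lambda/\ell^2\le C\Lambda\eta^{-2}/n$.

Otherwise, (18) shows that the affine continuation of $f$ from the left has norm at most $Cn^{-1/4}\sqrt\Lambda$ on $[t_0,\sigma]$. Thus
$$|b|^2\ell^3/3\le(1+Cn^{-1/4})\mathcal E'.$$
By (18) again, the integral is at most $(1+1/n)\,\ell\,b^\top Mb+C\Lambda\eta^{-2}/n$. For $b\ne0$, maximizing over $\ell$ and using the definition of $\kappa$ gives
$$\ell\,b^\top Mb-\frac{\mu^2|b|^2\ell^3}{3}\le\frac{2(b^\top Mb)^{3/2}}{3\mu|b|}\le\rho\,b^\top Xb .$$
This proves (17) for $k'=1$. No other case arises when $k=1$.

**Two or more changes.** A later change can reverse an earlier one and so postpone the alarm. We control this effect with a quadratic potential.

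By the diagonal hypothesis, we may take $\Sigma_V=I$ with $Q$ and $R$ diagonal. Then $M$ and $X$ are diagonal. Testing the definition of $\kappa$ on coordinate vectors gives $M^{3/2}\preceq\kappa^{3/2}X$. Put $\bar\mu=\sqrt2\,\mu$ and
$$U=\frac{\bar\mu}{\sqrt3}\,\Big|M^{1/4}f-\frac{2}{\sqrt3\,\bar\mu}M^{3/4}f'\Big|^2\ \ge0 .$$
Between changes $f''=0$, and direct differentiation gives
$$\frac{dU}{dt}+f'^\top Mf'-\bar\mu^2|f|^2=-\Big|\bar\mu f-\frac{M^{1/2}f'}{\sqrt3}\Big|^2\le0. \tag{19}$$

At a change $\tau_j\le\sigma$, the slope $f'$ jumps by $\varepsilon_jb_j$. The term linear in $\varepsilon_j$ has conditional mean zero, because $\{\sigma\ge\tau_j\}$ is determined by earlier signs. So the mean jump of $U$ is
$$\frac{4}{3\sqrt3\,\bar\mu}\,b_j^\top M^{3/2}b_j\le\sqrt{2/3}\,\rho\,b_j^\top Xb_j .$$
By (18), $U(t_0-)\le C\Lambda\eta^{-2}/n$. Integrating (19) up to $\sigma$, and using $U(\sigma)\ge0$, gives
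$$\mathbb E\int_{t_0}^\sigma f'^\top Mf'\,dt\le2\mu^2\mathcal E'+\rho\sum_{j\in\text{group}}b_j^\top Xb_j+C\Lambda\eta^{-2}/n .$$
Since $k'\ge2$, this proves (17).

We have shown that $\operatorname{AR}(\theta)\le(1+Cn^{-1/4}+o(1))\,\rho\,J_o(\theta)$ for every scenario with at most $k$ changes. Since $n$ is arbitrary and $\Lambda\sim\log(T/k^4)$, Theorem 4 follows. ∎
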